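# The probability that random search destabilizes the linear quadratic regulator

Claude

*Autonomous unpublished manuscript*

***Abstract*— Guarantees for random search on the linear quadratic regulator hold with a probability that deteriorates as iterations accumulate. We show that, for one-point gradient estimates and continuous-time systems, this deterioration is real, and we determine it to leading exponential order. If the gain has $mn\ge2$ entries, every fixed choice of algorithmic parameters destabilizes the system almost surely. For small stepsize $\alpha$, small smoothing radius $r$, and $N$ samples per iteration, the probability of trying a non-stabilizing gain within $k$ iterations is $\min\{1,\,\mathrm e^{-\beta/f(K^0)}+k\,\mathrm e^{-\beta/f^\star}\}$, up to a factor $\mathrm e^{o(\beta)}$, as $\beta=2Nr^2/(\alpha mn)$ grows. The system enters only through the initial cost $f(K^0)$ and the optimal cost $f^\star$. This formula holds when costs are averaged exactly over initial conditions. With one random initial condition per sample, the exponents solve a variational problem and are smaller by at most a kurtosis factor.**

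***Index Terms*— Closed-loop stability, large deviations, linear quadratic regulator, model-free control, random search method.**

## I. Introduction

Random search tunes a feedback gain by simulating perturbed gains and observing their costs. For the linear quadratic regulator (LQR), its convergence was established in discrete time in [2], [3], and in continuous time by Mohammadi, Soltanolkotabi, and Jovanović [1]. These analyses need every simulated gain to be stabilizing.

The LQR cost blows up at the boundary of the stabilizing set, which keeps gradient descent inside it. For random search, the guarantee in [1] allows a failure probability proportional to the number of iterations. This factor comes from a union bound, so it could be an artifact of the proof. We ask how likely the method actually is to lose stability.

Later work gives stronger sufficient conditions, using two-point estimates [4], other gradient estimators [5], or decaying stepsizes with high-probability guarantees [6]. Tail bounds under the Polyak-Lojasiewicz condition appear in [7]. To our knowledge, none of these works bounds the probability of instability from below or identifies its exponent.

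In this paper, we obtain matching upper and lower bounds for the algorithm of [1]. The noise in a one-point estimate is proportional to the cost $f$. As a result, the potential that confines the iterates is $-1/f$, which stays bounded at the stability boundary.

We use the action functional of Freidlin and Wentzell [8], which was applied to stochastic gradient descent on globally smooth objectives in [9]. That noise depending on the objective value reparametrizes the potential is known; see [9], [10]. Entropy-based changes of measure [11] and mollified subsolutions [12] are also standard. These tools describe the iterates on compact sets of stabilizing gains. Our main technical work concerns what lies beyond. The cheapest escape route may run to infinite gain, and near the boundary the drift, the noise, and the smoothing and truncation errors cannot be bounded uniformly.

Section II sets up the problem and Section III states the results. Section IV studies deterministic escape paths, and Section V studies the fluctuations of the gradient estimate. The theorems are proved in Section VI, and Section VII discusses their limitations.

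## II. Problem formulation

Let $\dot x=Ax+Bu$ be a controllable system with $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, and $d:=mn\ge2$. Fix $Q,R,\Omega\succ0$. For the feedback $u=-Kx$, set $F:=A-BK$ and

$$P_\tau(K):=\int_0^\tau \mathrm e^{F^\top t}(Q+K^\top RK)\,\mathrm e^{Ft}\,\mathrm dt,\qquad f_\tau(K):=\operatorname{tr}(P_\tau(K)\Omega).$$

We omit the subscript when $\tau=\infty$. The LQR cost $f$ is finite exactly on the open set $\mathcal S$ of gains for which $F$ is Hurwitz, and it is rational there. Its sublevel sets $\mathcal S(a):=\{f\le a\}$ are compact, and its minimizer $K^\star$ is its only stationary point [4], [13]. We write $f^\star:=f(K^\star)$ and use the Frobenius norm and inner product.

Given $K^0\in\mathcal S$, a stepsize $\alpha$, a radius $r$, a finite simulation time $\tau$, and a batch size $N$, random search performs

$$K^{j+1}=K^j-\frac{\alpha d}{rN}\sum_{i=1}^N Y_i,\qquad Y_i:=\operatorname{tr}\big(P_\tau(K^j+rU_i)\,W_i\big)\,U_i. \tag{RS}$$

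All $U_i$ and $W_i$ are drawn independently at each iteration. The $U_i$ are uniform on the unit sphere of $\mathbb R^{m\times n}$. The $W_i$ are copies of a random matrix $W\succeq0$ with $\mathbb EW=\Omega$ and $\operatorname{tr}W\le M^2$.

The algorithm of [1] has $W=x(0)x(0)^\top$. We also allow *exact averaging*, $W=\Omega$, which amounts to adding the costs of simulations started from the columns of $\Omega^{1/2}$.

For every $P\succeq0$,

$$\operatorname{tr}(PW)\le\bar\kappa\operatorname{tr}(P\Omega),\qquad \bar\kappa:=M^2/\lambda_{\min}(\Omega). \tag{1}$$

Hence the kurtosis $\kappa:=\sup_{P\succ0}\mathbb E[\operatorname{tr}(PW)^2]/\operatorname{tr}(P\Omega)^2$ is finite, and on $\mathcal S$,

$$f^2\le g\le\kappa f^2,\qquad g(K):=\mathbb E\big[\operatorname{tr}(P(K)W)^2\big]. \tag{2}$$

Exact averaging has $\kappa=1$. If $x(0)$ is uniform on a sphere or has independent random signs as entries, then $\kappa\le3$.

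The *failure time* $T$ is the first $j$ for which $K^j$ or one of its simulated perturbations $K^j+rU_i$ lies outside $\mathcal S$.

## III. Main result

To leading order, the algorithmic parameters affect the failure probability only through

$$\beta:=\frac{2Nr^2}{\alpha\,mn}.$$

**Theorem 1.** There is a function $V$ on $\mathcal S$, given by (5) below, with

$$\frac1{\kappa f(K)}\le V(K)\le\frac1{f(K)} \tag{3}$$

and the following property. For every $K^0\in\mathcal S$ and $\eta>0$, there is $\epsilon>0$ such that

$$\mathrm e^{-\eta\beta}\;\le\;\frac{\mathbb P(T\le k)}{\min\{1,\ \mathrm e^{-\beta V(K^0)}+k\,\mathrm e^{-\beta V(K^\star)}\}}\;\le\;\mathrm e^{\eta\beta}$$

whenever

$$\max\Big\{\alpha,\ r,\ \frac1\tau,\ \frac{\log(1/\alpha)}{\beta},\ \frac1{\alpha k}\Big\}\le\epsilon. \tag{4}$$

In particular, $V=1/f$ under exact averaging.

The two terms correspond to failure during the initial descent and to failure after reaching the optimum. Condition (4) admits both a fixed small stepsize with large batches, as in [1], and single-sample updates, as in [3]. The lower bound in (3) is also attained: for $n=1$ we have $g=\kappa f^2$, and so $V=1/(\kappa f)$.

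Consider a target failure probability $p\le k^{-\gamma}$, with $\gamma>0$ fixed. In regime (4), the batch size that is necessary and sufficient to meet it is, to leading order, between $N_0$ and $\kappa N_0$, where

$$N_0:=\frac{\alpha\,mn}{2r^2}\max\Big\{f(K^0)\log\frac1p,\ f^\star\log\frac kp\Big\}.$$

For comparison, the exponent in [1, Theorem 4] is at most a problem-dependent multiple of $Nr^2/(mn)^2$, however small $\alpha$ is. The true exponent scales as $Nr^2/(\alpha mn)$.

The exponents do not involve a stability margin. For example, take $A=(b^2-1)/2$ and $B=[\,b\ \ 0\,]$ with $b>0$, together with $Q=1$, $R=I$, and $x(0)=\pm1$. The distance from $K^\star$ to instability is $(1+b^2)/(2b)$, which can be arbitrarily large. Yet $V(K^\star)=1/f^\star=1$ for every $b$.

Our second result needs no smallness assumption.

**Theorem 2.** For all $\alpha,r,\tau\in(0,\infty)$ and $N\ge1$, there are $k_0$ and $p_0>0$ such that, for every $K^0$ and $k$,

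$$\mathbb P(K^0,\dots,K^k\in\mathcal S)\le(1-p_0)^{\lfloor k/k_0\rfloor}.$$

Thus, the iterates leave $\mathcal S$ almost surely.

## IV. Escape paths for a known model

Below, $c$ and $C$ denote positive constants that may change from line to line.

### A. The reciprocal cost

Let $\psi_\tau:=1/f_\tau$ and $\psi:=1/f$, so that $\psi=0$ outside $\mathcal S$ and $\psi_\tau\downarrow\psi$ as $\tau\to\infty$. Unlike the cost itself, these functions are globally Lipschitz.

**Lemma 1.** For each $\tau_0>0$, there is $\ell$ such that, for all $\tau\in[\tau_0,\infty]$, the function $\psi_\tau$ is $\ell$-Lipschitz on $\mathbb R^{m\times n}$ and $\psi_\tau(K)\le\ell/(1+\|K\|)$.

*Proof:* It suffices to treat finite $\tau$. Let $Z(t):=\mathrm e^{Ft}\Omega^{1/2}$ and $X:=\int_0^\tau ZZ^\top\mathrm dt$. Since $\dot Z=AZ-BKZ$,

$$\int_0^\tau\big(\|Z\|^2+\|KZ\|^2+\|\dot Z\|^2\big)\,\mathrm dt\le Cf_\tau.$$

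For a unit vector $z$, put $\varphi(t):=\|Z(t)^\top z\|^2$. The Cauchy-Schwarz inequality gives

$$\lambda_{\min}(\Omega)\le\varphi(0)\le\int_0^\tau(\varphi/\tau+|\dot\varphi|)\,\mathrm dt\le C\sqrt{f_\tau\,z^\top Xz}.$$

Thus $X\succeq(c/f_\tau)I$. Substituting this into $f_\tau=\operatorname{tr}((Q+K^\top RK)X)$ yields $f_\tau\ge c(1+\|K\|)$. Next,

$$\nabla f_\tau=2\int_0^\tau(RK-B^\top P_{\tau-t})\,ZZ^\top\mathrm dt$$

and $\|P_{\tau-t}\|\le Cf_\tau$. Hence $\|\nabla f_\tau\|\le C(f_\tau+f_\tau^2)\le Cf_\tau^2$, which bounds $\nabla\psi_\tau$. ∎

### B. Geometry of the stabilizing set

From any gain, a whole cone of directions leads to instability without much reducing the norm. Let $E:=B^\top/\|B\|$.

**Lemma 2.** For each $K$, there is a convex cone $\mathcal C_K$, congruent to a fixed cone with nonempty interior, such that every $w\in\mathcal C_K$ satisfies

$$\langle E,w\rangle\le-\|w\|/2,\qquad\|K+w\|\ge\|K\|/3.$$

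Moreover, $K+w\notin\mathcal S$ if $w\in\mathcal C_K$ and $\|w\|\ge C(1+\|K\|)$.

*Proof:* Since $d\ge2$, there is a unit $E'\perp E$ with $\langle E',K\rangle\ge0$. Define $\mathcal C_K$ by $\langle E,w\rangle\le-\|w\|/2$ and $\langle E',w\rangle\ge\|w\|/2$. Then

$$\|K+w\|\ge\max\{\|w\|/2,\ \|K\|-\|w\|\}\ge\|K\|/3.$$

A Hurwitz matrix has negative trace, so $K+w\in\mathcal S$ requires $\operatorname{tr}(A)/\|B\|<\langle E,K+w\rangle\le\|K\|-\|w\|/2$. ∎

Call $K_b\in\partial\mathcal S$ *simple* if the spectrum of $A-BK_b$ on the imaginary axis consists of one simple zero eigenvalue or one simple conjugate pair.

**Lemma 3.**

(a) Every neighborhood of a point of $\partial\mathcal S$ contains an open set disjoint from $\mathcal S$.

(b) The nonsimple points of $\partial\mathcal S$ lie in a semialgebraic set of dimension at most $d-2$.

(c) For each simple $K_b$, there are a unit $v\in\mathbb R^{m\times n}$, a constant $c_0>0$, and a smooth function $s$ on a ball about $K_b$ such that $s(K_b)=0$ and, on this ball,

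$$\mathcal S=\{s>0\},\qquad\|\nabla s+v\|\le1/16,\qquad\psi\ge c_0s.$$

*Proof:* See Appendix A. ∎

### C. The least action needed to escape

The *action* of a piecewise $C^1$ path $\phi:[0,t_1]\to\mathcal S$ is

$$\mathcal A(\phi):=\int_0^{t_1}\frac{\|\dot\phi+\nabla f(\phi)\|^2}{4g(\phi)}\,\mathrm dt.$$

Let $J(K,K')$ be its infimum over paths of any finite duration from $K$ to $K'$, and define

$$V(K):=\lim_{a\to\infty}\ \inf\{J(K,K')\mid K'\in\mathcal S,\ f(K')\ge a\}. \tag{5}$$

Concatenating paths gives

$$V(K)\le J(K,K')+V(K'). \tag{6}$$

If the segment $[K,K']$ lies in $\mathcal S$, traverse it at speed $\|\nabla f\|+\delta$ and let $\delta\downarrow0$. By (2) and Lemma 1,

$$J(K,K')\le\int_{[K,K']}\|\nabla\psi\|\le\ell\,\|K-K'\|, \tag{7}$$

where the integral is with respect to arc length.

**Proposition 1.** The function $V$ is locally Lipschitz, satisfies (3), and is maximized at $K^\star$.

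*Proof:* Since $\|\dot\phi+\nabla f\|^2\ge4\langle\dot\phi,\nabla f\rangle$ and $g\le\kappa f^2$, we have $J(K,K')\ge(\psi(K)-\psi(K'))/\kappa$. Thus $V\ge\psi/\kappa$.

For $K\ne K^\star$, the ascent flow $\dot\phi=\nabla f(\phi)$ from $K$ leaves every sublevel set, because $\|\nabla f\|$ is bounded away from zero on $\{f(K)\le f\le a\}$. Its action is at most $\int\|\nabla f\|^2/f^2\,\mathrm dt\le\psi(K)$. Thus $V(K)\le\psi(K)$.

By (6) and (7), $V$ is locally Lipschitz, so this bound extends to $K^\star$. Finally, the descent flow has zero action and converges to $K^\star$, so (6) gives $V\le V(K^\star)$. ∎

Definition (5) only asks the path to reach a large cost, which it may do at a large stabilizing gain far from $\partial\mathcal S$. The next result shows that continuing to the boundary takes arbitrarily little additional action.

**Proposition 2.** For every $K\in\mathcal S$ and $\eta>0$, some simple boundary point is a limit of gains $K'\in\mathcal S$ with $J(K,K')\le V(K)+\eta$.

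*Proof:* See Appendix B. ∎

## V. Fluctuations of the gradient estimate

It suffices to prove Theorem 1 along an arbitrary sequence of parameters for which the left-hand side of (4) tends to zero. The word "eventually" and the symbol $o(1)$ refer to this sequence, and constants do not vary along it. Note that $\beta\to\infty$ and $1/\alpha=\mathrm e^{o(\beta)}$. We use Lemma 1 with $\tau_0=1$.

### A. Mean and covariance

Let $Y$ be one sample in (RS) at the gain $K$. By [14, Lemma 2.1], $\mathbb EY$ equals $r/d$ times the average of $\nabla f_\tau$ over the ball of radius $r$ about $K$. On compact subsets of $\mathcal S$, $P_\tau$ converges uniformly to $P$ together with its derivatives. Hence, uniformly on such sets,

$$\|Y\|\le C,\qquad\mathbb EY=\frac rd\big(\nabla f(K)+o(1)\big),\qquad\operatorname{Cov}Y=\frac{g(K)}d\,I+o(1). \tag{8}$$

The increment of (RS) is therefore $\Delta=-\alpha(\nabla f(K)+o(1))+\xi$, where $\xi:=-\frac{\alpha d}{rN}\sum_i(Y_i-\mathbb EY)$. Hoeffding's inequality, applied to each entry, gives

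$$\mathbb P(\|\xi\|\ge t)\le2d\,\mathrm e^{-c\beta t^2/\alpha}. \tag{9}$$

### B. Bounding the escape probability from above

**Proposition 3.** For every $K^0\in\mathcal S$ and $\eta>0$, there is $a\ge f(K^0)$ such that $\sigma:=\min\{j\mid K^j\notin\mathcal S(a)\}$ eventually satisfies, for all $k$,

$$\mathbb P(\sigma\le k)\le\mathrm e^{\eta\beta}\big(\mathrm e^{-\beta V(K^0)}+k\,\mathrm e^{-\beta V(K^\star)}\big).$$

*Proof:* *1) A smooth approximation of $V$.* Define

$$H(K,G):=g(K)\|G\|^2+\langle G,\nabla f(K)\rangle,$$

which is convex in $G$. Where $V$ is differentiable, (6) applied to short paths of velocity $w$ gives $-\langle\nabla V,w\rangle\le\|w+\nabla f\|^2/(4g)$. Taking $w=-\nabla f-2g\nabla V$ shows that $H(K,\nabla V)\le0$ almost everywhere. Also, by (2),

$$H\big(K,\nabla\psi/(2\kappa)\big)\le-\|\nabla f\|^2/(4\kappa f^2).$$

Fix $a\ge\max\{f(K^0),1/\eta\}$ and an open ball $\mathcal B$ about $K^\star$ on which $V\ge V(K^\star)-\eta$. For small $\gamma>0$, mollify $(1-\gamma)V+\gamma\psi/(2\kappa)$. Multiply the result by a smooth cutoff with values in $[0,1]$ that equals one on $\mathcal S(a+1)$ and vanishes outside $\mathcal S(a+2)$.

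If the mollification radius is small enough, the resulting smooth, compactly supported function $\Phi$ satisfies

$$|\Phi-V|\le\eta\ \text{ on }\mathcal S(a),\qquad\Phi\le2\eta\ \text{ off }\mathcal S(a),\qquad H(K,\nabla\Phi)\le-c\ \text{ on }\mathcal S(a)\setminus\mathcal B.$$

The second property uses (3). The third uses Jensen's inequality and the uniform continuity of $H$ on compact sets.

*2) One iteration.* Let $K\in\mathcal S(a)$ and $G:=\nabla\Phi(K)$. The Hessian of $\Phi$ is globally bounded, so

$$-\beta\big(\Phi(K+\Delta)-\Phi(K)\big)\le\alpha\beta\big(\langle G,\nabla f\rangle+o(1)\big)-\beta\langle G,\xi\rangle+C\beta\|\xi\|^2.$$

We have $-\beta\langle G,\xi\rangle=2r\sum_i\langle G,Y_i-\mathbb EY\rangle$ and $\alpha\beta=2Nr^2/d$. For fixed $q>1$, a second-order expansion in $r$ and (8) give

$$\log\mathbb E\,\mathrm e^{-q\beta\langle G,\xi\rangle}=q^2\alpha\beta\big(g\|G\|^2+o(1)\big).$$

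For fixed $C'$, integrating (9) gives $\log\mathbb E\,\mathrm e^{C'\beta\|\xi\|^2}=O(\alpha)=o(\alpha\beta)$. Hölder's inequality, with $q$ arbitrarily close to one, now yields

$$\log\mathbb E\,\mathrm e^{-\beta(\Phi(K+\Delta)-\Phi(K))}\le\alpha\beta\big(H(K,G)+o(1)\big)$$

uniformly on $\mathcal S(a)$.

*3) Summation.* Eventually, this bound is negative off $\mathcal B$ and at most $\eta\beta$ on $\mathcal B$. Thus each iteration raises $\mathbb E\exp(-\beta\Phi(K^{\min\{j,\sigma\}}))$ by at most $\mathrm e^{-\beta(V(K^\star)-3\eta)}$. Since $\Phi(K^\sigma)\le2\eta$,

$$\mathrm e^{-2\eta\beta}\,\mathbb P(\sigma\le k)\le\mathrm e^{-\beta(V(K^0)-\eta)}+k\,\mathrm e^{-\beta(V(K^\star)-3\eta)}.$$

Replace $\eta$ by $\eta/5$. ∎

### C. Bounding the escape probability from below

We modify the sampling law so that escape becomes typical. If the modified process has law $\widetilde{\mathbb P}$, the data-processing inequality for relative entropy gives, for any event $\mathcal E$,

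$$\log\mathbb P(\mathcal E)\ge-\frac{\mathrm{KL}(\widetilde{\mathbb P}\,\|\,\mathbb P)+\log2}{\widetilde{\mathbb P}(\mathcal E)}. \tag{10}$$

The relative entropy is the expected sum of the conditional contributions of all samples. A sample drawn with density $1+h$ relative to its original law contributes at most $\mathbb Eh^2$. If $h$ tends to zero uniformly, it contributes $(\tfrac12+o(1))\mathbb Eh^2$.

**Lemma 4.** Let $\phi:[0,t_1]\to\mathcal S$ be a path and let $\eta,\delta>0$. Eventually, for all $K^0$ in a fixed neighborhood of $\phi(0)$,

$$\mathbb P\big(\|K^{\lfloor t_1/\alpha\rfloor}-\phi(t_1)\|\le\delta\big)\ge\mathrm e^{-\beta(\mathcal A(\phi)+\eta)}.$$

*Proof:* We may decrease $\delta$, so assume that the closed $\delta$-neighborhood of the path lies in $\mathcal S$. Put $\phi_j:=\phi(j\alpha)$ and $w_j:=(\phi_{j+1}-\phi_j)/\alpha$, and let $\|K^0-\phi_0\|\le\delta/4$.

Until $\|K^j-\phi_j\|$ first exceeds $\delta/2$, draw the samples independently with density $1+\langle\Theta,Y-\mathbb EY\rangle$, where

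$$\Theta:=-(\operatorname{Cov}Y)^{-1}\Big(\mathbb EY+\frac rd\,w_j\Big)=-\frac{r\,(w_j+\nabla f(K^j)+o(1))}{g(K^j)}.$$

This density is $1+O(r)$, and it makes the mean increment exactly $\alpha w_j$. The stopped process $K^j-\phi_j$ is therefore a martingale, and its total variance is $O(1/\beta)$. By Doob's inequality, the event in the lemma has modified probability $1-o(1)$.

By (8), iteration $j$ contributes relative entropy

$$\alpha\beta\Big(\frac{\|w_j+\nabla f(K^j)\|^2}{4g(K^j)}+o(1)\Big).$$

These terms sum to at most $\beta(\mathcal A(\phi)+O(\delta)+o(1))$. Take $\delta$ small and apply (10). ∎

The approximations (8) break down near $\partial\mathcal S$. There, we reweight each direction $U$ by the reciprocal cost $\psi_\tau(K+rU)$, which cancels the drift of (RS) exactly. This leads to the following estimate.

**Lemma 5.** For each simple $K_b$, there are $C,\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$, and let $\mathcal K\subset\mathcal S$ be a compact set contained in the ball of radius $\delta$ about $K_b$. Eventually, for all $K^0\in\mathcal K$,

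$$\mathbb P(T\le1/\alpha)\ge\mathrm e^{-C\delta\beta}.$$

*Proof:* See Appendix C. ∎

**Proposition 4.** For every $K\in\mathcal S$ and $\eta>0$, there is $t>0$ such that eventually, for all $K^0$ in a fixed neighborhood of $K$,

$$\mathbb P(T<t/\alpha)\ge\mathrm e^{-\beta(V(K)+\eta)}.$$

*Proof:* Take $K_b$ from Proposition 2, and then take $\delta$ in Lemma 5 with $C\delta\le\eta$. There is a path of action at most $V(K)+2\eta$ from $K$ to some $K'\in\mathcal S$ within $\delta/2$ of $K_b$. Let $\mathcal K$ be a small closed ball about $K'$. Lemmas 4 and 5 and the Markov property give the claim with $4\eta$ in place of $\eta$. ∎

## VI. Loss of stability with an unknown model

*Proof of Theorem 1:* Let $0<\eta<V(K^0)/2$, and take $a$ and $\sigma$ from Proposition 3. Eventually, $r$ is smaller than the distance from $\mathcal S(a)$ to $\partial\mathcal S$. Then $T\ge\sigma$, and the upper bound follows.

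For the lower bound, Proposition 4 and $\alpha k\to\infty$ give

$$\mathbb P(T\le k)\ge\mathrm e^{-\beta(V(K^0)+\eta)}. \tag{11}$$

Next, cover $\mathcal S(a)$ by finitely many neighborhoods from Proposition 4. Since $V\le V(K^\star)$, there is $t>0$ such that, from any point of $\mathcal S(a)$, failure occurs before iteration $k_1:=\lceil t/\alpha\rceil$ with probability at least $p_1:=\mathrm e^{-\beta(V(K^\star)+\eta)}$.

Let $k_2:=\min\{k,\lfloor\mathrm e^{\beta(V(K^\star)-2\eta)}\rfloor\}$. Then $k_1=\mathrm e^{o(\beta)}$ and $k_2/k_1\to\infty$. By Proposition 3, $\mathbb P(\sigma>k_2)\ge1/2$ eventually. The events

$$\{\sigma>ik_1,\ \ ik_1\le T<(i+1)k_1\},\qquad0\le i<\lfloor k_2/k_1\rfloor,$$

are disjoint, and each has probability at least $p_1/2$ by the Markov property. Therefore, eventually,

$$\mathbb P(T\le k)\ge\lfloor k_2/k_1\rfloor\,p_1/2\ge\mathrm e^{-4\eta\beta}\min\{1,\ k\,\mathrm e^{-\beta V(K^\star)}\}. \tag{12}$$

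Averaging (11) and (12) gives the lower bound with $5\eta$ in place of $\eta$. Finally, (3) is part of Proposition 1. ∎

*Proof of Theorem 2:* Here, constants may depend on $\alpha,r,\tau,N$, but not on $K^0$. Given $K^j$ and $U_i$, the observed cost $\|Y_i\|$ has mean $f_\tau(K^j+rU_i)$. By (1), it is at least half of this mean with probability at least $1/(2\bar\kappa)$.

Consider the event that, during the first $k_0$ iterations, every sample has this property and satisfies $-U_i\in\mathcal C_{K^0}$. Its probability is at least $p_0:=c^{Nk_0}$.

On this event, $K^j-K^0\in\mathcal C_{K^0}$, so $\|K^j\|\ge\|K^0\|/3$. By Lemma 1, every observed cost is at least $c(1+\|K^0\|)$. Each iteration therefore lowers $\langle E,K^j\rangle$ by at least $c(1+\|K^0\|)$. By Lemma 2, $K^{k_0}\notin\mathcal S$ for some $k_0$ independent of $K^0$. The Markov property completes the proof. ∎

## VII. Concluding remarks

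One-point random search with fixed parameters eventually destabilizes every controllable continuous-time system with $mn\ge2$. In the small-noise regime, reciprocal costs determine the exponents of the failure probability, exactly under exact averaging and within the factor $\kappa$ otherwise.

Theorem 1 is asymptotic: its threshold $\epsilon$ depends on the system and is not explicit. It also leaves subexponential factors undetermined. In particular, it does not show that failure has probability close to one soon after iteration $\mathrm e^{\beta V(K^\star)}$. Finding these factors, and the distribution of the gain at which stability is lost, remains open.

## Appendix

### A. The stability boundary: proof of Lemma 3

By controllability, $[A-\lambda I,\ -B]$ has full row rank for every $\lambda\in\mathbb C$. Its kernel $\mathcal N_\lambda$ thus has dimension $m$ and depends continuously on $\lambda$.

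(a) Let $(A-BK_b)z=\lambda z$ with $z\ne0$ and $\operatorname{Re}\lambda=0$. As $t\downarrow0$, choose $(z_t,y_t)\in\mathcal N_{\lambda+t}$ tending to $(z,K_bz)$. If $\lambda=0$, take all these vectors real. Otherwise, $\operatorname{Re}z$ and $\operatorname{Im}z$ are linearly independent.

In both cases, there are real gains $K_t\to K_b$ with $K_tz_t=y_t$. Then $A-BK_t$ has the eigenvalue $\lambda+t$, so a neighborhood of $K_t$ is disjoint from $\mathcal S$.

(b) We claim that, for any controllable complex pair, the complex gains with a prescribed closed-loop characteristic polynomial form a variety of dimension at most $n(m-1)$. We use induction on $n$, the case $n=0$ being trivial.

Fix a root $\lambda$. Each such gain $K$ has an eigenvector $z$ for $\lambda$, and $(z,Kz)$ spans a line in $\mathcal N_\lambda$. These lines form a projective space of dimension $m-1$. Fix one line and one gain $K'$ consistent with it.

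For any other consistent gain $K$, the difference $K-K'$ annihilates $z$. It is therefore a gain for the controllable pair induced by $(A-BK',B)$ on $\mathbb C^n/\mathbb Cz$, again with a prescribed characteristic polynomial. The total dimension is at most $(m-1)+(n-1)(m-1)$, which proves the claim.

Consequently, each real fiber of the map from gains to characteristic polynomials has dimension at most $d-n$. At a nonsimple boundary point, the characteristic polynomial in $\zeta$ is divisible by

$$\zeta^2,\qquad\zeta(\zeta^2+\omega^2),\qquad\text{or}\qquad(\zeta^2+\omega_1^2)(\zeta^2+\omega_2^2)$$

for some real frequencies. Such monic polynomials form a semialgebraic set of dimension at most $n-2$. Its preimage has dimension at most $d-2$.

(c) The critical eigenvalue extends to a smooth function $\lambda(K)$ near $K_b$. Its derivative at $K_b$ in the direction $w$ is $-y^*Bwz$, where $y$ and $z$ are left and right eigenvectors with $y^*z=1$, taken real if $\lambda(K_b)=0$. Controllability gives $y^*B\ne0$. As $w$ ranges over real matrices, $wz$ ranges over $\mathbb R^m$ in the real case and over $\mathbb C^m$ otherwise. Hence $\nabla\operatorname{Re}\lambda(K_b)\ne0$.

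Set $s:=-\operatorname{Re}\lambda/\|\nabla\operatorname{Re}\lambda(K_b)\|$ and $v:=-\nabla s(K_b)$. On a small ball, $\|\nabla s+v\|\le1/16$, the critical spectral projections are bounded, and the remaining eigenvalues stay uniformly in the open left half-plane. Thus $\mathcal S=\{s>0\}$ there, and $\|\mathrm e^{Ft}\|\le C\mathrm e^{t\operatorname{Re}\lambda}$. This gives $f\le C/s$ when $s>0$. ∎

### B. Reaching the boundary: proof of Proposition 2

Choose $K_j\in\mathcal S$ with $f(K_j)\to\infty$ and $J(K,K_j)\le V(K)+\eta/2$. Call a ray from $K_j$ *cheap* if it leaves $\mathcal S$ and the integral of $\|\nabla\psi\|$ up to its first exit is at most $\eta/2$.

By Lemma 3(b), almost every ray from $K_j$ avoids the nonsimple boundary points. In view of (7), it suffices to find one $j$ for which the cheap rays have positive measure.

If $(K_j)$ has a bounded subsequence, it accumulates at a point of $\partial\mathcal S$. Lemma 3(a) then gives an open set of non-stabilizing gains within $\eta/(2\ell)$ of some $K_j$. All rays toward this set are cheap.

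Otherwise, $\Lambda:=\|K_j\|\to\infty$. Write $\mathcal C(\rho):=\{w\in\mathcal C_{K_j}\mid\|w\|\le\rho\}$. By Lemmas 1 and 2, $0\le\psi\le3\ell/\Lambda$ on $K_j+\mathcal C_{K_j}$, and every ray in this cone leaves $\mathcal S$ within distance $C\Lambda$.

The function $\psi$ is Lipschitz and semialgebraic. By uniform finiteness in semialgebraic families [15], its restriction to any line has a number of monotone pieces bounded independently of the line. Its variation along any segment in the cone is therefore at most $C/\Lambda$. Integrating each partial derivative along coordinate lines gives, for all $\rho>0$,

$$\int_{\mathcal C(\rho)}\|\nabla\psi(K_j+w)\|\,\mathrm dw\le C\rho^{d-1}/\Lambda. \tag{13}$$

In polar coordinates, the average over directions in the cone of the integral up to the first exit is at most

$$C\int_{\mathcal C(C\Lambda)}\frac{\|\nabla\psi(K_j+w)\|}{\|w\|^{d-1}}\,\mathrm dw.$$

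The region $\|w\|\le1/\Lambda$ contributes $O(1/\Lambda)$ by Lemma 1. Each of the remaining $O(\log\Lambda)$ dyadic shells contributes $O(1/\Lambda)$ by (13). The average is thus $O(\log\Lambda/\Lambda)$. For large $j$, at least half of the rays in the cone are cheap. ∎

### C. Crossing the boundary: proof of Lemma 5

Let Lemma 3(c) hold on the ball of radius $2\rho$ about $K_b$. Constants in this proof may depend on $K_b$, but not on $\delta$ or $\mathcal K$, and $\asymp$ denotes equality up to such constants. Within the ball,

$$|s(K+w)-s(K)+\langle v,w\rangle|\le\|w\|/16. \tag{14}$$

Define

$$\mathcal Z:=\{K\mid\|K-K_b\|\le\rho,\ s(K)\le r/4\}.$$

If $K\in\mathcal Z$ and $\langle U,v\rangle\ge1/2$, then $K+rU\notin\mathcal S$. An iterate in $\mathcal Z$ therefore causes failure with probability at least $c$. By (10), it suffices to construct a modified law, of relative entropy at most $C\delta\beta$, under which $\mathcal Z$ is reached within $1/\alpha$ iterations with probability $1-o(1)$.

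*1) The modified law.* Suppose that $\|K-K_b\|\le\rho$ and $s(K)>r/4$. Then $y:=\psi_\tau(K)\ge\psi(K)\ge c_0r/4$.

If $y\ge2\ell r$, let $\Gamma$ be the whole unit sphere. Lemma 1 then gives $|\psi_\tau(K+rU)/y-1|\le\ell r/y\le1/2$. Otherwise, let $\Gamma$ be the band $|\langle U,v\rangle|\le1/16$. On this band, (14) and Lemma 1 give $c_0r/8\le\psi_\tau(K+rU)\le3\ell r$. In both cases, $\psi_\tau(K+rU)\asymp y$ on $\Gamma$.

For $0<\theta\le1/2$, draw the directions independently with density proportional to

$$\mathbf 1_\Gamma(U)\,\psi_\tau(K+rU)\,\big(1-\theta\langle U,v\rangle\big),$$

leaving the law of $W$ unchanged. The normalizing constant is $\asymp y$.

In the mean of $Y$, the factor $\psi_\tau$ cancels the cost $f_\tau$. By the symmetry of $\Gamma$, this mean equals $-\theta\,\mathbb E[\mathbf 1_\Gamma\langle U,v\rangle^2]\,v$ divided by the normalizing constant. Moreover, $\|Y\|\le C/y$ by (1). The increment is therefore $Dv+\xi$, where $\xi$ is centered and

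$$D\asymp\frac{\alpha\theta}{ry},\qquad\widetilde{\mathbb E}\|\xi\|^2\le\frac{C\alpha}{\beta y^2},\qquad\widetilde{\mathbb P}(\|\xi\|\ge t)\le2d\,\mathrm e^{-c\beta y^2t^2/\alpha}. \tag{15}$$

On the whole sphere, the density is $1+O(\theta+r/y)$. In the band case, the density is bounded and $r/y\ge1/(2\ell)$. Hence one iteration contributes relative entropy at most

$$CN(\theta^2+r^2/y^2). \tag{16}$$

Set $\bar y:=(\delta\alpha)^{1/4}$ and $\bar\theta:=C_1r\sqrt{\delta/\alpha}$. Choose $C_1$, independently of $\delta$, so that (15) gives $D\ge4\bar y/c_0$ whenever $\theta=\bar\theta\le1/2$ and $y\le\bar y$. We speak of the *jump case* when $\bar\theta\le1/2$.

*2) Approaching the boundary.* Start with $\theta:=c_0r/(8y)\le1/2$ at each iteration. Then $D\asymp\alpha/y^2$, the noise variance is at most $CD/\beta$, and (16) is at most $C\beta D$.

Let $L_j:=\sum_{i<j}D_i$ and $y_j:=\psi_\tau(K^j)$. Stop at the first index $\nu$ at which

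$$\|K^\nu-K_b\|>\rho,\qquad K^\nu\in\mathcal Z,\qquad\text{or}\qquad L_\nu\ge4\delta.$$

In the jump case, also stop if $y_\nu\le\bar y$.

Eventually, $D_j\le C\delta$ for all $j<\nu$. Indeed, in the jump case $D_j\le C\alpha/\bar y^2=C\sqrt{\alpha/\delta}$. In the other case, $\bar\theta>1/2$ gives $D_j\le C\alpha/r^2\le C\delta$.

Thus $L_\nu\le C\delta$, and the relative entropy so far is at most $C\delta\beta$. Since $y_j\le\ell$, we also have $D_j\ge c\alpha$. Hence $\nu+1\le1/\alpha$ if $\delta_0$ is small.

The stopped martingale $\sum_{j<\nu}\xi_j$ has variance at most $C\delta/\beta$, so its norm is at most $\delta$ with probability $1-o(1)$. On this event,

$$\|K^\nu-K_b-L_\nu v\|\le2\delta.$$

For small $\delta_0$, this gives $\|K^\nu-K_b\|\le\rho/2$. If $L_\nu\ge4\delta$, then (14) also gives $s(K^\nu)<0$. Hence either $K^\nu\in\mathcal Z$, or we are in the jump case and $y_\nu\le\bar y$.

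*3) The final jump.* In the jump case, we first show that $y_\nu\ge\bar y/2$ with probability $1-o(1)$. Eventually $\nu\ge1$, because $\psi$ and $s$ are bounded away from zero on $\mathcal K$. For $j<\nu$, we have $y_j>\bar y$, and so

$$D_j/y_j\le C\alpha/\bar y^3=o(1),\qquad\widetilde{\mathbb P}\big(\|\xi_j\|\ge y_j/(4\ell)\,\big|\,K^0,\dots,K^j\big)\le2d\,\mathrm e^{-c\delta\beta}.$$

There are at most $1/\alpha=\mathrm e^{o(\beta)}$ such iterations. With probability $1-o(1)$, each of their increments has norm at most $y_j/(2\ell)$. Lemma 1 then gives $y_\nu\ge y_{\nu-1}/2\ge\bar y/2$.

If $K^\nu\notin\mathcal Z$, $\|K^\nu-K_b\|\le\rho/2$, and $y_\nu\in[\bar y/2,\bar y]$, perform one more iteration with $\theta=\bar\theta$. By (16), its relative entropy is at most $C\beta(\delta+\sqrt{\alpha/\delta})$, which is eventually at most $C\delta\beta$. By (15),

$$4\bar y/c_0\le D\le C\bar y,\qquad\widetilde{\mathbb E}\|\xi\|^2\le C\bar y^2/(\delta\beta).$$

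Thus $\|\xi\|\le\bar y/c_0$ with probability $1-o(1)$, in which case $\|K^{\nu+1}-K_b\|\le\rho$. Since $s(K^\nu)\le y_\nu/c_0\le\bar y/c_0$, inequality (14) yields

$$s(K^{\nu+1})\le\frac{\bar y}{c_0}\Big(1-4\cdot\frac{15}{16}+\frac{17}{16}\Big)<0.$$

Hence $K^{\nu+1}\in\mathcal Z$, as required. ∎
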